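# Detection limits for tree-guided feature aggregation in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-guided feature aggregation assumes that regression coefficients are constant on the groups of an unknown cut of a known tree. We ask how weak the differences between these groups can be before no procedure detects them. Under an orthogonal design with Gaussian noise and at most $k+1$ groups, the coefficients can be estimated with squared error $O(k)$ on every tree, in units of $\sigma^2/n$. We show that detection, in contrast, depends on the shape of the tree. Over taxonomies with at most $h$ ranks, the worst-case minimax squared separation has exact order $k^{1-2^{-h}}$, uniformly in $h$ and whatever the number $p$ of features. For an individual tree, the separation is governed by a fixed point of the one-pass proximal recursion of Fu, Molstad and Zou. If every feature can be isolated using at most $k/2+1$ groups, this fixed point is accurate within a factor of order $\sqrt{\log p}$ in each direction, and examples show that neither factor can be removed. These rates carry over to isotropic Gaussian designs with unknown noise level, including $p>n$. When the design covariance is unknown, they also give lower bounds on the length of confidence intervals for aggregated effects.

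## 1 Introduction

In a microbiome study, the predictors are the abundances of many microbes arranged in a taxonomy. Related microbes may have the same effect on a trait, and their abundances can then be added together. The analyst hopes to find a resolution of the taxonomy that predicts well, and to report that some taxa at this resolution have significantly different effects. Whether a tree helps with the second goal is disputed (Bichat et al., 2020).

Building on Yan and Bien (2021), Fu, Molstad and Zou (2025; henceforth FMZ) choose the resolution with the penalty
$$\Omega_{\mathcal T,w}(\beta)=\sum_{v\in\mathcal I}w_v\|D\beta_{\mathcal A_v}\|_2. \tag{1.1}$$
Here $\mathcal I$ is the set of internal nodes of the tree $\mathcal T$, $\mathcal A_v$ is the set of leaves under $v$, and $D$ centers a vector. They evaluate the proximal operator in one pass, prove error bounds that depend on the shape of the tree, and test contrasts between the selected groups in a data analysis. This raises the question of how far the dependence on the tree can be removed. Can some procedure match an analyst who knows the true groups?

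For estimation under an orthogonal design, classical model selection theory says yes. We prove that for inference the answer is no, and we quantify the loss. With $k+1$ known groups, a squared signal of order $\sqrt k$ is detectable. With unknown groups, we obtain three results.

1. **Arbitrary trees.** Run the proximal algorithm of FMZ on a vector whose tree contrasts all equal one, weighting each node by the number of groups that its split adds. A fixed point of the output bounds the detection limit from both sides, up to factors of $\sqrt{\log p}$ and a factor of two in $k$ (Theorem 5.1). Both logarithmic factors occur.
2. **Taxonomies.** Over trees with at most $h$ ranks, the worst detection limit has order $k^{1-2^{-h}}$, with no logarithm and with universal constants (Theorem 5.2). The exponents are $1/2,3/4,7/8,\dots$, and a linear-time test attains them.
3. **Regression.** The same limit determines the smallest detectable proportion of explained variance under an isotropic Gaussian design. With unknown covariance, it bounds the length of confidence intervals from below (Theorem 5.3).

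The lower bounds apply to every procedure, including selection followed by inference through sample splitting or data fission. We treat Gaussian noise and a single tree, and our tests take $k$ as an input.

Section 2 formulates the problem. Section 3 introduces the fixed point and the tests, and relates them to earlier work. Section 4 covers computation, and Section 5 states the results. All proofs are in the Supplementary Materials. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

## 2 The cost of an unknown aggregation

Consider $y=X\beta+\sigma\epsilon$ with $\epsilon\sim N(0,I_n)$. Let $\mathcal T$ have root $o$ and $p\ge2$ leaves. An internal node $v$ has $d_v+1\ge2$ children, and $\mathrm{ch}(v)$ denotes those that are internal. Thus $|\mathrm{ch}(v)|\le2d_v$ and $\sum_vd_v=p-1$. We write $w\preceq v$ if $w$ is $v$ or an ancestor of $v$. The *height*, or number of ranks, is the largest number of internal nodes on a path from the root to a leaf.

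Call $S\subset\mathcal I$ *rooted* if it contains all ancestors of its members. Splitting exactly the nodes of $S$ gives an aggregating set with $1+d(S)$ groups, where $d(S)=\sum_{v\in S}d_v$. Every aggregating set arises in this way.

For each $v$, choose $d_v$ orthonormal vectors that are supported on $\mathcal A_v$, sum to zero, and are constant on the leaves under each child of $v$. Together they form the columns of an unbalanced Haar matrix $U\in\mathbb R^{p\times(p-1)}$ (see Singh et al., 2010). Writing $\theta_v\in\mathbb R^{d_v}$ for the block of a vector $\theta$ at $v$, we have
$$\|D\beta_{\mathcal A_v}\|_2^2=\sum_{u\succeq v}\|(U^\top\beta)_u\|_2^2. \tag{2.1}$$
Hence $\beta$ is constant on the groups of some aggregating set of size at most $k+1$ exactly when $U^\top\beta$ belongs to
$$\Theta_k=\{\theta:\ \theta\text{ vanishes outside some rooted }S\text{ with }d(S)\le k\}.$$
Throughout, $k$ is an integer with $k\ge d_o$, so that $\Theta_k\ne\{0\}$.

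Our null hypothesis is that all features have the same effect. Equivalently, $\beta$ lies in the kernel of (1.1) for positive weights. If $X^\top X=nI_p$ and $\sigma$ is known, the problem reduces to observing
$$Y\sim N(\theta,I_{p-1}),\qquad \theta=\sqrt n\,U^\top\beta/\sigma.$$
Tests may be randomized. The *total error* of a test is the sum of its worst-case type I and type II error probabilities.

**Definition 2.1 (Detection limit).** $R(\mathcal T,k)$ is the infimum of those $B>0$ for which some test of $\theta=0$ against $\{\theta\in\Theta_k:\|\theta\|_2^2\ge B\}$ has total error at most $1/4$.

Standard arguments give the following benchmarks.

**Proposition 2.1.** *For every rooted $S$ with $d(S)\le k$,*
$$\sqrt{d(S)}\le R(\mathcal T,k)\lesssim\min(k,\sqrt p).$$

The left side is the rate when the true groups are known. The right side corresponds to scanning all aggregations or ignoring the tree.

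No such gap arises in estimation. A rooted set with $d(S)\le k$ is described by one bit for the root and one for each internal child of a split node, so there are at most $2^{2k+1}$ of them. Model selection (Birgé and Massart, 2001) therefore estimates $\theta$ with risk $O(k)$ on every tree. Our task is to locate $R$ between $\sqrt k$ and $k$.

## 3 Methodology

### 3.1 A tree-guided fixed point

Let $\kappa_v=\sum_{w\preceq v}d_w$ be the number of additional groups needed to split $v$, and let $\mathcal I_m=\{v:\kappa_v\le m\}$. For $\lambda\ge0$, set $r_v=0$ outside $\mathcal I_m$. On $\mathcal I_m$, compute from the bottom up
$$s_v=\Big(d_v+\sum_{u\in\mathrm{ch}(v)}r_u^2\Big)^{1/2},\qquad r_v=(s_v-\lambda d_v)_+. \tag{3.1}$$

**Definition 3.1 (Proximal fixed point).** For $m>0$, $\Psi(m)$ is the unique solution of $\Psi=r_o(\Psi/m)$, where $r_o(\lambda)$ is computed by (3.1) on $\mathcal I_m$.

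The solution exists and is unique because $r_o$ is continuous and nonincreasing. If $m\ge d_o$, then $\Psi\ge1-\Psi d_o/m\ge1-\Psi$, so
$$\Psi(m)\ge1/2. \tag{3.2}$$

Recursion (3.1) is Algorithm 1 of FMZ with weights $w_v=d_v$. Their update at $v$ multiplies all Haar coefficients at or below $v$ by $(1-\lambda w_v/\|D\beta_{\mathcal A_v}\|_2)_+$ and leaves the others unchanged. Start from a vector $\zeta$ whose Haar coefficients are one on $\mathcal I_m$ and zero elsewhere. By (2.1), $s_v$ and $r_v$ are the values of $\|D\beta_{\mathcal A_v}\|_2$ just before and just after the update. In particular,
$$r_o(\lambda)=\|D\operatorname{prox}_{\lambda\Omega_{\mathcal T,d}}(\zeta)\|_2.$$

The recursion also describes a signal that is hard to detect. After splitting $v$, split each child $u$ independently with probability $r_u/s_v$, and give the contrasts at $v$ squared size about $1/s_v$. Our general lower bound starts from this random aggregation.

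### 3.2 Tree-guided Bayes factors

Let $\tau=(\tau_v)_{v\in\mathcal I}$ be a random vector of variances, independent of the data. Our explicit tests reject when
$$L(Y)=\mathbb E_\tau\prod_{v\in\mathcal I}\Big(1+\frac{\tau_v}4\Big)^{-d_v/2}\exp\Big\{\frac{\tau_v\|Y_v\|_2^2}{8+2\tau_v}\Big\}\ \ge\ 20. \tag{3.3}$$

Most of our choices of $\tau$ are *percolation vectors*, specified by probabilities $q_v$ and amplitudes $a_v\ge0$. Each node $v$ is open independently with probability $q_v$. The cluster $\mathcal C$ consists of the nodes $v$ such that every $w\preceq v$ is open, and $\tau_v=a_v1\{v\in\mathcal C\}$.

### 3.3 Connection to structured detection problems

The closest work is Arias-Castro et al. (2008), who find the threshold for detecting a path with a common positive mean in the complete binary tree. Addario-Berry et al. (2010) study general families of supports, again with a common positive mean. Singh et al. (2010) analyze the largest Haar coefficient under a random hierarchical signal on a regular tree. In our problem the tree is arbitrary, the support may branch, and the signs and sizes of the coefficients are unrestricted.

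For $k$-sparse vectors with no tree, the detection limit has order $k\log(1+p/k^2)$ when $k\le\sqrt p$, and order $\sqrt p$ otherwise (Baraud, 2002; Collier et al., 2017). A tree of bounded height thus gives a polynomial gain in $k$ once $p\ge k^2$.

Several of our tools come from earlier work. The lower bounds use the second moment method (Ingster and Suslina, 2003), and second moments of percolation on trees go back at least to Lyons (1992). Likelihood recursions for Markov tree priors are standard (Crouse et al., 1998). The weights in our general upper bound modify the dual variables of the tree proximal operator (Jenatton et al., 2011).

We turn moment bounds into power bounds by reverse hypercontractivity (Borell, 1982). Nagda and Wein (2026) use this inequality to amplify Gaussian tests, and the preprint arXiv:2612.47594 uses a Gaussian reverse Hölder inequality to relate testing to optimized second moments. We prove the version that we need and do not claim it as new.

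### 3.4 Connection to inference methods

Meinshausen (2008) and Shao et al. (2021) control error rates when testing along a tree. We instead ask how much signal any valid procedure needs to make a first discovery. Our passage to random designs adapts constructions for sparse regression by Ingster et al. (2010) and Cai and Guo (2017).

## 4 Computation

One evaluation of (3.1) takes $O(p)$ operations, and $\Psi$ can be found by bisection. For a percolation vector, the expectation in (3.3) may involve exponentially many clusters, but it factors along the tree.

**Algorithm 1 (One-pass test).** Visit the internal nodes from the bottom up and set
$$L_v=1-q_v+q_v\Big(1+\frac{a_v}4\Big)^{-d_v/2}\exp\Big\{\frac{a_v\|Y_v\|_2^2}{8+2a_v}\Big\}\prod_{u\in\mathrm{ch}(v)}L_u.$$
Reject if $L_o\ge20$.

Conditioning on whether each node is open shows that $L_o=L(Y)$. Given $Y$, the cost is $O(p)$. The test for Theorem 5.1 uses either a percolation vector or a vector $\tau$ with at most $p$ possible values, so it costs $O(p^2)$ once $\Psi$ is known.

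## 5 Statistical properties

### 5.1 Detection bounds for an arbitrary tree

**Theorem 5.1.** *For every tree with $p$ leaves and height $h$,*
$$\frac{\Psi(k/2)}{\sqrt{\min(h,\log p)}}\ \lesssim\ R(\mathcal T,k)\ \lesssim\ \Psi(k)\sqrt{\log p}.$$

**Remark 5.1.** Suppose that $\kappa_v\le k/2$ for all $v$, so that every feature can be isolated using at most $k/2+1$ groups. Both fixed points then use the same nonincreasing function $r_o$, which gives $\Psi(k/2)\le\Psi(k)\le2\Psi(k/2)$. In this case the single number $\Psi(k)$ determines $R$ within a factor of order $\sqrt{\log p}$ in each direction.

The next two examples satisfy this condition and show that both sides of the theorem are attained.

**Example 5.1 (Two ranks).** Let $b\ge2$. The root has $b$ internal children and one leaf child, and each internal child has $b+1$ leaves. Take $k=4b$.

**Example 5.2 (Many ranks).** Let $J\ge1$. The internal nodes occupy levels $0,\dots,J$. A node at level $j$ has $d_v=2^{J-j+2}$, and exactly four of its children are internal if $j<J$. Take $k=8(J+1)2^J$.

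**Proposition 5.1.** *In Example 5.1,*
$$R\asymp\Psi(k)\sqrt{\log p}\asymp\sqrt{k\log k}.$$
*In Example 5.2,*
$$R\asymp\Psi(k)/\sqrt{\log p}.$$

In Example 5.1 we have $\min(k,\sqrt p)\asymp k$, so the upper benchmark of Proposition 2.1 is off by a polynomial factor.

### 5.2 Dimension-free rates for taxonomies

The *Strahler order* of a leaf is zero. The order of an internal node is the largest order among its children, increased by one if at least two children attain it. The order of a tree is that of its root. It never exceeds the height, and it can be much smaller.

**Theorem 5.2.** *Let $k,h\ge1$ be integers.*

*(a) Every tree of Strahler order at most $h$, and hence every tree of height at most $h$, satisfies*
$$R(\mathcal T,k)\lesssim k^{1-2^{-h}}.$$
*Algorithm 1 attains this bound.*

*(b) Some tree of height at most $h$ satisfies*
$$R(\mathcal T,k)\ge k^{1-2^{-h}}/480.$$

The worst-case price of not knowing the aggregation is therefore a factor of order $k^{1/2-2^{-h}}$ over the oracle rate $\sqrt k$. With a fixed number of ranks, detection needs polynomially less signal than the estimation rate $k$. In the worst case, this advantage disappears at about $\log_2\log_2k$ ranks.

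We can also determine the rate without logarithms for balanced trees.

**Proposition 5.2.** *For the complete binary tree with $p$ leaves and every $k\ge1$,*
$$R(\mathcal T,k)\asymp\min(k,\sqrt p).$$

### 5.3 Tests and intervals in linear regression

We return to $y=X\beta+\sigma\epsilon$, with $\epsilon$ independent of $X$. The design condition in part (a) below is Assumption 5.3 of FMZ for a single tree.

**Theorem 5.3.** *Let $n\ge2$ and $R=R(\mathcal T,k)$, and restrict $\beta$ by $U^\top\beta\in\Theta_k$. In (a) and (b), the null hypothesis is $D\beta=0$.*

*(a) Let $X$ be fixed with $\|X\|_{\rm op}\le C_0\sqrt n$, and let $\sigma$ be known. A test with total error at most $1/4$ against $\|D\beta\|_2^2\ge\Delta$ exists only if $\Delta\ge\sigma^2R/(C_0^2n)$. If $X^\top X=nI_p$, one exists for every $\Delta>\sigma^2R/n$.*

*(b) Let $X$ have independent $N(0,1)$ entries, and let $\sigma>0$ be unknown. Put $\eta=\|D\beta\|_2^2/(\sigma^2+\|D\beta\|_2^2)$. Let $\eta^*$ be the infimum of those $\eta_0\in(0,1]$ for which some test has total error at most $1/4$ against $\eta\ge\eta_0$. Then*
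$$\eta^*\asymp\min(1,R/n).$$

*(c) Let the rows of $X$ be independent $N(0,\Sigma)$. Suppose that $\sigma\in(0,1]$ and $\Sigma$ are unknown, and that the eigenvalues of $\Sigma$ lie in $[1/2,2]$. Let $\xi$ be a unit vector that sums to zero and is constant on the leaves under each child of the root. At $(\beta,\sigma,\Sigma)=(0,1,I_p)$, every confidence interval for $\xi^\top\beta$ with uniform coverage $0.95$ has expected length*
$$\gtrsim n^{-1/2}+\min(1,R/n).$$

Part (b) places no restriction on $p$. With a fixed number of ranks, a fixed proportion of explained variance can be detected from far fewer than $k$ observations.

Part (c) concerns a contrast between the top-level groups, specified in advance. Even for this target, intervals of length $O(n^{-1/2})$ require $n\gtrsim R^2$. This means $n\gtrsim k^{2-2^{1-h}}$ on the worst taxonomy with $h$ ranks, and $n\gtrsim\min(k^2,p)$ on the complete binary tree. We do not prove a matching upper bound for intervals.

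# Supplementary Materials

## A Auxiliary results

A prime on a random vector denotes an independent copy, and $Z$ is a standard Gaussian vector. For a random mean $\vartheta\sim\pi$, the likelihood ratio against $N(0,I)$ and its second moment are
$$\Lambda_\pi(z)=\mathbb E\,e^{\langle z,\vartheta\rangle-\|\vartheta\|^2/2},\qquad M(\pi)=\mathbb E\Lambda_\pi(Z)^2=\mathbb E\,e^{\langle\vartheta,\vartheta'\rangle}.$$
The total variation distance between the mixture and the null is at most $\frac12\sqrt{M(\pi)-1}$. Hence
$$\pi\{\theta\in\Theta_k:\|\theta\|^2=B\}=1\ \text{ and }\ M(\pi)\le2\quad\Longrightarrow\quad R\ge B. \tag{A.1}$$

For nonnegative vectors indexed by $\mathcal I$, put
$$\langle s,t\rangle_d=\sum_vd_vs_vt_v,\qquad \|t\|_d^2=\langle t,t\rangle_d,\qquad |t|=\sum_vd_vt_v.$$
For random $t$, put $Q(t)=\mathbb E\exp\langle t,t'\rangle_d$. The *sign prior* of $t$ gives each coordinate in block $v$ the value $\pm\sqrt{t_v}$, with independent fair signs. Its squared norm is $|t|$, and
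$$M=\mathbb E\prod_v\cosh\big(\sqrt{t_vt_v'}\big)^{d_v}\le\mathbb E\,e^{\langle t,t'\rangle_d/2}\le Q(t). \tag{A.2}$$

The intersection of two independent clusters is a cluster with probabilities $q_v^2$. A percolation vector therefore has $Q=M_o$, where
$$f_v=d_va_v^2+\sum_{u\in\mathrm{ch}(v)}\log M_u,\qquad M_v=1+q_v^2(e^{f_v}-1). \tag{A.3}$$
Applying $e^z\le1+z+z^2$, valid for $|z|\le1$, to a centered Bernoulli variable gives
$$\log\{1+x(e^f-1)\}\le xf+x(1-x)f^2\qquad(0\le x,f\le1). \tag{A.4}$$

The first lemma turns a random aggregation with the right averages into a valid prior. Neither its size nor its signal strength needs to concentrate.

**Lemma A.1.** *Let $t\ge0$ be a random vector with finitely many values, supported on a random rooted set $\mathcal C\subset\mathcal I_{k/2}$. If $Q(t)\le2$, then*
$$R\ge\frac{\mathbb E|t|}{2N},\qquad\text{where } N=1+\frac{2\,\mathbb E\,d(\mathcal C)}k.$$

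*Proof.* Assume $\mathbb E|t|>0$. List $\mathcal C$ in depth-first preorder and cut the list into runs. Each run consists of a first node, followed by as many nodes as possible whose values $d_v$ sum to at most $k/2$.

Every subtree is an interval in preorder. So an ancestor of a node in a run either belongs to the run or is an ancestor of its first node. The first node has $\kappa_v\le k/2$, and therefore each run lies in a rooted set $S$ with $d(S)\le k$.

For every run but the last, its non-first nodes together with the first node of the next run have total weight above $k/2$. These sets are disjoint, so there are at most $1+2d(\mathcal C)/k$ runs.

Let $t^{(i)}$ be the restriction of $t$ to run $i$, and define the measure $\mu=\mathbb E\sum_i\delta_{t^{(i)}}$. Its mass is at most $N$, and $\int|s|\,\mu(ds)=\mathbb E|t|$. Since $e^x-1$ is superadditive on $[0,\infty)$,
$$\iint\big(e^{\langle s,s'\rangle_d}-1\big)\,\mu(ds)\,\mu(ds')\le Q(t)-1\le1. \tag{A.5}$$

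Put $B=\mathbb E|t|/(2N)$. Vectors with $|s|<B$ contribute at most half of $\int|s|\,d\mu$. Hence
$$\nu(ds)=(|s|/B)\,1\{|s|\ge B\}\,\mu(ds)$$
has mass at least $N\ge1$. Draw $s$ from the normalization of $\nu$ and set $\tilde t=Bs/|s|$.

For $\alpha\in[0,1]$ we have $e^{\alpha x}-1\le\alpha(e^x-1)$. Taking $\alpha=B^2/(|s||s'|)$ cancels the two density factors, so (A.5) gives $Q(\tilde t)\le2$. The sign prior of $\tilde t$ is supported on $\Theta_k$ and has squared norm $B$. Now apply (A.1) and (A.2). ∎

For the upper bounds we use one case of Borell's (1982) inequality. Let $Tg(z)=\mathbb E\,g(z/2+\sqrt3Z/2)$. Then, for positive integrable $g$,
$$\big\{\mathbb E[1/Tg(Z)]\big\}^{-1}\ge\big\{\mathbb E\sqrt{g(Z)}\big\}^2. \tag{A.6}$$
Note that $T\Lambda_\pi(z)=\mathbb E\exp\{\langle z,\vartheta\rangle/2-\|\vartheta\|^2/8\}$ is the likelihood ratio for the mean $\vartheta/2$.

**Lemma A.2.** *Let $M\ge2$ and $M(\pi)\le M$. The test that rejects when $T\Lambda_\pi(Y)\ge20$ has level at most $1/20$. If $\mathbb E\,e^{\langle\vartheta,\theta\rangle}\ge M$ and $A\ge60$, its type II error at $A\theta$ is at most $1/20$.*

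*Proof.* The level follows from Markov's inequality.

For any prior $\nu$, Hölder's inequality gives $1=\mathbb E\Lambda_\nu\le(\mathbb E\Lambda_\nu^{1/2})^{2/3}M(\nu)^{1/3}$. Together with (A.6), this yields
$$\mathbb E[1/T\Lambda_\nu(Z)]\le M(\nu).$$

There is an $x\ge\frac12\log M$ with $\pi\{\langle\vartheta,\theta\rangle\ge x\}\ge e^{-3x}$. Otherwise, integrating the tail would give $\mathbb E\,e^{\langle\vartheta,\theta\rangle}\le\sqrt M+1/2<M$. Let $\nu$ be $\pi$ conditioned on this event. Then $M(\nu)\le e^{6x}M\le e^{8x}$, and
$$T\Lambda_\pi(A\theta+Z)\ge e^{(A/2-3)x}\,T\Lambda_\nu(Z).$$
Consequently $\mathbb E[1/T\Lambda_\pi(A\theta+Z)]\le e^{-19x}\le2^{-19/2}<1/400$. Markov's inequality completes the proof. ∎

**Lemma A.3.** *Let $\tau\in[0,1/2]^{\mathcal I}$ be random with $Q(\tau)\le2$, and put*
$$G(\theta)=\mathbb E\exp\Big(\frac12\sum_v\tau_v\|\theta_v\|^2\Big).$$
*If $G(\theta)\ge2$ for all $\theta\in\Theta_k$ with $\|\theta\|^2\ge B$, then $R\le3600B$, and test (3.3) attains this bound.*

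*Proof.* Given $\tau$, draw independent blocks $\vartheta_v\sim N(0,\tau_vI_{d_v})$. Then $\mathbb E\,e^{\langle\vartheta,\theta\rangle}=G(\theta)$ and $T\Lambda_\pi=L$. Since $\tau_v\tau_v'\le1/4$,
$$M(\pi)=\mathbb E\prod_v(1-\tau_v\tau_v')^{-d_v/2}\le Q(\tau).$$
Apply Lemma A.2 with $M=2$, noting that $\Theta_k$ is a cone. ∎

**Proof of Proposition 2.1.** For nonempty $S$, use the sign prior with $t_v=d(S)^{-1/2}$ on $S$. By (A.2) it has $M\le e^{1/2}$, so (A.1) gives the lower bound.

The constant vector $\tau_v=1/(2\sqrt p)$ satisfies Lemma A.3 with $B=4\sqrt p$.

Finally, take the percolation vector with $a_v=1/2$ and $q_v=e^{-d_v}$. Induction in (A.3) gives $M_v\le1+e^{-2d_v}e^{d_v/4}2^{2d_v}\le2$. A rooted set with $d(S)\le k$ lies in $\mathcal C$ with probability at least $e^{-k}$. Thus $G(\theta)\ge\exp(\|\theta\|^2/4-k)$ on $\Theta_k$, and $B=4(k+1)$ suffices. ∎

## B Proof of Theorem 5.1

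### B.1 Lower bound

Let $m=k/2$, $\Psi=\Psi(m)$ and $\lambda=\Psi/m$. We may assume $d_o\le m$, since otherwise $\Psi=0$.

Set $q_o=1$. For $v\in\mathcal I_m$ and $u\in\mathrm{ch}(v)$, set $q_u=r_u/s_v$. All nodes outside $\mathcal I_m$ are closed. By (3.1),
$$d_v/s_v^2+\sum_{u\in\mathrm{ch}(v)}q_u^2=1. \tag{B.1}$$

*Signal and size.* If $r_v>0$, then
$$r_v=s_v-\lambda d_v=d_v(1/s_v-\lambda)+\sum_{u\in\mathrm{ch}(v)}q_ur_u.$$
Let $P_v=\prod_{w\preceq v}q_w=\mathbb P(v\in\mathcal C)$. Every node with $P_v>0$ has $r_v>0$. Expanding the identity from the root therefore gives $r_o=\sum_{v\in\mathcal I_m}P_vd_v(1/s_v-\lambda)$. Since $r_o=\Psi$,
$$\sum_{v\in\mathcal I_m}P_vd_v/s_v=\Psi+\lambda\,\mathbb E\,d(\mathcal C)=\Psi N, \tag{B.2}$$
with $N$ as in Lemma A.1.

*Second moment.* For $v\in\mathcal I_m$, define
$$\Gamma_v=\sum_{w\preceq v}(1-q_w^2),\qquad\phi_v=\frac1{2+\Gamma_v},\qquad a_v=\frac{\sqrt{\phi_v}}{s_v}.$$
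Let $t$ be the resulting percolation vector. We show from the bottom up that $f_v\le\phi_v$ in (A.3).

For a child $u\in\mathcal I_m$ of $v$, we have $\phi_v-\phi_u=(1-q_u^2)\phi_v\phi_u\ge(1-q_u^2)\phi_u^2$. The induction hypothesis and (A.4) give
$$\log M_u\le q_u^2\{\phi_u+(1-q_u^2)\phi_u^2\}\le q_u^2\phi_v.$$
Summing over the children and using (B.1) gives $f_v\le\phi_v$. In particular, $Q(t)\le e^{1/2}<2$.

*Conclusion.* We have $\Gamma_v\le\min\{h,2\log(1/P_v)\}$. Since $s_v\ge1$, the nodes with $P_v<1/(4p)$ contribute at most $1/4$ to (B.2). By (3.2), this is at most half of the sum. Therefore
$$\mathbb E|t|\ge\frac{\Psi N}{2\sqrt{2+\min\{h,2\log(4p)\}}},$$
and Lemma A.1 proves the lower bound.

### B.2 Upper bound

Now let $\Psi=\Psi(k)$, $\lambda=\Psi/k$ and $\ell=\log(2p)>1$. If $\lambda\sqrt\ell\ge1$, Proposition 2.1 gives $R\lesssim k\le\Psi\sqrt\ell$. Assume then that $\lambda\sqrt\ell<1$. All vectors in $\Theta_k$ are supported on $\mathcal I_k$, so we work on that set.

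*A partition of unity.* Put $\alpha_v=0$ if $s_v\le1/(4\lambda)$, and $\alpha_v=1-r_v/s_v$ otherwise. In both cases
$$\alpha_v\le\lambda d_v/s_v\qquad\text{and}\qquad\alpha_v\le4\lambda^2d_v.$$
Define
$$z^w_v=1\{w\preceq v\}\prod_{w\prec u\preceq v}(1-\alpha_u),\qquad g^w=\alpha_wz^w,\qquad g^*=(1-\alpha_o)z^o.$$
Telescoping along the path to $v$ gives
$$g^*_v+\sum_{w\preceq v}g^w_v=1. \tag{B.3}$$

We claim that $(1-\alpha_w)^2\|z^w\|_d^2\le2r_w^2$. If this holds for the children of $w$, then
$$\|z^w\|_d^2=d_w+\sum_{u\in\mathrm{ch}(w)\cap\mathcal I_k}(1-\alpha_u)^2\|z^u\|_d^2\le2s_w^2-d_w.$$
When $s_w\le1/(4\lambda)$, we have $r_w^2\ge s_w^2-2\lambda d_ws_w\ge s_w^2-d_w/2$, which proves the claim. Otherwise $1-\alpha_w=r_w/s_w$, and the claim is immediate. It follows that
$$\|g^*\|_d\le\sqrt2\,\Psi,\qquad\|g^w\|_d\le\sqrt2\,\lambda d_w,\qquad\|g^w\|_\infty\le4\lambda^2d_w.$$

*The test.* Set
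$$\tau^*=\frac{g^*}{4\Psi},\qquad\tau^w=\frac{\sqrt\ell\,g^w}{8\lambda d_w}.$$
All entries are at most $1/2$, by (3.2) and $\lambda\sqrt\ell<1$. Also $\|\tau^*\|_d^2\le1/8$ and $\|\tau^w\|_d^2\le\ell/32$.

Let $\tau$ equal each $\tau^w$ with probability $(2p)^{-2}$. Let it equal $\tau^*$ with the remaining probability, which exceeds $1/2$. Since $2\langle\tau,\tau'\rangle_d\le\|\tau\|_d^2+\|\tau'\|_d^2$,
$$\sqrt{Q(\tau)}\le\mathbb E\,e^{\|\tau\|_d^2/2}\le e^{1/16}+p(2p)^{-2+1/64}<\sqrt2.$$

Suppose that $\theta$ is supported on a rooted $S$ with $d(S)\le k$, and that $G(\theta)<2$. Each term of the mixture defining $G$ is then below $2$, so
$$\sum_vg_v^*\|\theta_v\|^2<12\Psi,\qquad\sum_vg_v^w\|\theta_v\|^2<48\lambda d_w\sqrt\ell.$$
The second sum vanishes for $w\notin S$. By (B.3),
$$\|\theta\|^2<12\Psi+48\lambda k\sqrt\ell\le60\Psi\sqrt\ell.$$
Lemma A.3 therefore applies with $B=60\Psi\sqrt\ell$. ∎

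## C Proof of Theorem 5.2

### C.1 Upper bound

Let $x=k^{-2^{-h}}$. If $x>1/2$, the percolation test in Proposition 2.1 suffices, so assume $x\le1/2$.

For an internal node $v$ of Strahler order $i\ge1$, put $a_v=x^{2^i-1}\le x$. Let $\bar q_o=1$, and let $\bar q_u=a_v/a_u\le1$ for $u\in\mathrm{ch}(v)$. We use the percolation vector with amplitudes $a_v$ and probabilities
$$q_v=\bar q_ve^{-b_v},\qquad b_v=3xa_vd_v.$$

*Second moment.* We prove by induction that $M_v\le1+\bar q_v^2$. Let $v$ have order $i$. At most one child has order $i$, and that child has $M_u\le2$. Every other internal child has lower order, so $\bar q_u^2\le x^{2^i}=xa_v$ and $M_u\le e^{xa_v}$. There are at most $2d_v$ such children, and $d_va_v^2\le xa_vd_v$. Hence $e^{f_v}\le2e^{b_v}$, and
$$M_v\le1+\bar q_v^2e^{-2b_v}(2e^{b_v}-1)=1+\bar q_v^2\{1-(1-e^{-b_v})^2\}\le1+\bar q_v^2.$$
Thus $Q(\tau)\le2$.

*Signal.* Give each node two independent marks, with probabilities $\bar q_v$ and $e^{-b_v}$, and declare it open if it has both. Let $\bar{\mathcal C}$ be the cluster formed by the first marks alone. Then $\mathbb P(v\in\bar{\mathcal C})=a_o/a_v$.

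Let $\theta$ be supported on a rooted $S$ with $d(S)\le k$. If every node of the rooted set $S\cap\bar{\mathcal C}$ has its second mark, then this set lies in $\mathcal C$. Conditioning on $\bar{\mathcal C}$ and then applying Jensen's inequality gives
$$G(\theta)\ge\mathbb E\exp\sum_{v\in S\cap\bar{\mathcal C}}a_v\Big(\frac{\|\theta_v\|^2}2-3xd_v\Big)\ge\exp\Big\{a_o\Big(\frac{\|\theta\|^2}2-3xk\Big)\Big\}.$$
Since $1/a_o\le x^{1-2^h}=xk$, Lemma A.3 applies with $B=8xk=8k^{1-2^{-h}}$.

### C.2 Lower bound

For $k<4$, the tree with two leaves has $R\ge1$ by Proposition 2.1. For $k\ge4$, define
$$b_1=\lfloor k/4\rfloor,\qquad b_{i+1}=\lceil4\sqrt{b_i}\rceil.$$
Stop at the first index $H$ for which $H=h$ or $b_H\le100$.

For $i<H$ we have $b_{i+1}\le5\sqrt{b_i}\le b_i/2$, so $\sum_{i\le H}b_i\le k/2$. Moreover $b_{i+1}/25\le(b_i/25)^{1/2}$. Under either stopping condition,
$$\sqrt{b_H}\le10\,k^{2^{-h}}.$$

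Build a tree with internal levels $1,\dots,H$. A node at level $i<H$ has $b_i$ internal children and one leaf child. A node at level $H$ has $b_H+1$ leaves. Then $d_v=b_i$ at level $i$, and every internal node lies in $\mathcal I_{k/2}$.

Open the root, and open each internal child of a level-$i$ node with probability $1/(2\sqrt{b_i})$. Use amplitude $1/(2\sqrt{b_H})$ at level $H$ and zero elsewhere. Indexing (A.3) by level, we get $f_H=1/4$ and $f_i\le(e^{f_{i+1}}-1)/4\le1/4$. The resulting vector $t$ thus has $Q(t)\le2$.

Let $c_i$ be the expected contribution of level $i$ to $d(\mathcal C)$. Then
$$c_1=b_1\ge k/8,\qquad c_{i+1}/c_i=b_{i+1}/(2\sqrt{b_i})\ge2.$$
So $\mathbb E\,d(\mathcal C)\le2c_H$ and $N\le12c_H/k$, while $\mathbb E|t|=c_H/(2\sqrt{b_H})$. Lemma A.1 gives
$$R\ge\frac{k}{48\sqrt{b_H}}\ge\frac{k^{1-2^{-h}}}{480}.\qquad∎$$

## D Proofs for the examples

### D.1 Proof of Proposition 5.1

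*Example 5.1.* Here $p=b^2+b+1$ and $\kappa_v\le2b=k/2$. At $\lambda=b^{-1/2}$ all $r_v$ vanish, so $\Psi(k)\le4\sqrt b$.

Choose one internal child of the root uniformly. Set $t_v=\sqrt{(\log b)/b}$ there and zero elsewhere. Then $Q(t)=1+(b-1)/b\le2$, so (A.1) and (A.2) give $R\ge\sqrt{b\log b}$. Theorem 5.1 closes the chain:
$$\sqrt{b\log b}\le R\lesssim\Psi(k)\sqrt{\log p}\lesssim\sqrt{b\log b}.$$

*Example 5.2.* Here $\log p\asymp J$ and $\kappa_v<2^{J+3}\le k/2$. We index quantities by level.

By (3.1), $r_J\ge2-\lambda d_J$ and $r_j\ge2r_{j+1}-\lambda d_j$. Thus
$$r_0\ge2^{J+1}-\lambda\sum_{j=0}^J2^jd_j=2^{J+1}-\lambda k/2,$$
which gives $\Psi(k/2)\ge2^J$. By Theorem 5.1 and Remark 5.1, it remains to show that $R\lesssim2^J/\sqrt J$.

Open the root, and open every other node with probability $1/2$. Take
$$a_j=\varepsilon J^{3/2}2^{j-J}(j+3)^{-2}.$$
Then $\sum_jd_ja_j^2=4\varepsilon^2J^3\sum_j2^{j-J}(j+3)^{-4}\lesssim\varepsilon^2/J$. Fix a universal $\varepsilon>0$ that makes this sum at most $1/(4J)$. In particular, $a_j\le1/2$.

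By (A.3) and (A.4), $f_j\le d_ja_j^2+f_{j+1}+f_{j+1}^2$ whenever $f_{j+1}\le1$. Downward induction gives
$$f_j\le\frac1{4J}+\frac{J-j}{4J^2}\le\frac1{2J},$$
so $Q(\tau)\le2$.

To bound $G$, compare with the percolation that opens the root and opens a node at level $j\ge1$ with probability
$$\bar q_j=\frac{a_{j-1}}{a_j}=\frac{(j+3)^2}{2(j+2)^2}<1.$$
It reaches a given node at level $j$ with probability $a_0/a_j$. The Bernoulli relative entropy satisfies $\mathrm{kl}(\bar q_j\|1/2)\le(2\bar q_j-1)^2\le9/(j+2)^2$.

Let $\theta$ be supported on a rooted $S$ with $d(S)\le k$, and write $j(v)$ for the level of $v$. By the chain rule, the relative entropy between the two laws of $S\cap\mathcal C$ is
$$\sum_{v\in S\setminus\{o\}}\frac{a_0}{a_{j(v)-1}}\,\mathrm{kl}(\bar q_{j(v)}\|1/2)\le\frac{9a_0k}{2\varepsilon J^{3/2}},$$
where we used $a_{j-1}d_j=2\varepsilon J^{3/2}/(j+2)^2$. The Gibbs variational inequality now gives
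$$\log G(\theta)\ge\frac{a_0}2\Big(\|\theta\|^2-\frac{9k}{\varepsilon J^{3/2}}\Big).$$
Lemma A.3 applies with $B=9k/(\varepsilon J^{3/2})+2/a_0\lesssim2^J/\sqrt J$. ∎

### D.2 Proof of Proposition 5.2

Proposition 2.1 gives the upper bound and the case $k=1$. For $k\ge2$, put
$$J=\min(\log_2p,\lfloor k/2\rfloor)-1,\qquad j=\lfloor J/3\rfloor.$$
Open all nodes at levels $0,\dots,j$. Open those at levels $j+1,\dots,J$ with probability $2^{-3/4}$, and close the rest. Then $\mathcal C\subset\mathcal I_{k/2}$. Use amplitude $1/4$ at level $J$ and zero elsewhere.

We have $f_J=1/16$, and for $j<i\le J$,
$$f_{i-1}\le2^{-1/2}f_i(1+f_i)\le\tfrac45f_i.$$
Hence $\prod_{i>j}(1+f_i)\le e^{5/16}<2$ and $f_0=2^jf_j\le2^{j-(J-j)/2}/8\le1/8$. So $Q(t)\le2$.

The expected number of cluster nodes grows by a factor of at least $2^{1/4}$ per level. At level $J$ it equals
$$c=2^{(J+3j)/4}\ge2^{(J-1)/2}\gtrsim\min(k,\sqrt p).$$
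Thus $\mathbb E\,d(\mathcal C)\le7c$ and $\mathbb E|t|=c/4$. Lemma A.1 gives $R\gtrsim\min(c,k)\gtrsim\min(k,\sqrt p)$. ∎

## E Proof of Theorem 5.3

**Part (a).** Put $A=XU/(C_0\sqrt n)$, so that $\|A\|_{\rm op}\le1$. From $Y\sim N(\theta,I)$ we can simulate
$$\sigma\{AY+(I-AA^\top)^{1/2}Z\}\sim N(X\beta,\sigma^2I),\qquad\beta=\frac{\sigma U\theta}{C_0\sqrt n}.$$
A regression test at separation $\Delta$ thus gives a test for $Y$ at separation $C_0^2n\Delta/\sigma^2$. For an orthogonal design, use $Y=U^\top X^\top y/(\sigma\sqrt n)$.

**Two consequences of Lemma A.2.** For $B>0$, let $\pi$ minimize $M(\pi)$ over probability measures on the compact set $\{\theta\in\Theta_k:\|\theta\|^2=B\}$. Differentiating towards a point mass shows that $\mathbb E\,e^{\langle\vartheta,\theta\rangle}\ge M(\pi)$ for every $\theta$ in this set.

If $M(\pi)\ge2$, Lemma A.2 gives $R\le3600B$. If $M(\pi)<2$, then (A.1) gives $R\ge B$. The second case must hold at $B=R/7200$, and the first must hold at $B=2R$. We conclude the following.

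1. Some prior on $\{\theta\in\Theta_k:\|\theta\|^2=R/7200\}$ has $M(\pi)<2$.
2. Some test has both error probabilities at most $1/20$ against $\{\theta\in\Theta_k:\|\theta\|^2\ge7200R\}$.

From now on $B=R/7200$, $\vartheta$ follows the prior in item 1, and $\alpha^2=\min\{1/(2n),1/(4B)\}$.

**Part (b), lower bound.** Set $\gamma=\alpha\vartheta$, $\beta=U\gamma$ and $\sigma^2=1-\|\gamma\|^2$. Then $\eta=\alpha^2B\asymp\min(1,R/n)$. We compare with the null point $\beta=0$, $\sigma=1$.

One observation $(y_i,U^\top X_i)$ has covariance $I+A_\gamma$, where
$$A_\gamma=\begin{pmatrix}0&\gamma^\top\\ \gamma&0\end{pmatrix}.$$
The remaining coordinate of $X_i$ is independent noise. The null inner product of two one-observation likelihood ratios is $\det(I-A_\gamma A_{\gamma'})^{-1/2}=(1-\langle\gamma,\gamma'\rangle)^{-1}$. Since $|\langle\gamma,\gamma'\rangle|\le1/4$ and $2n\alpha^2\le1$, the mixture has second moment
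$$\mathbb E(1-\langle\gamma,\gamma'\rangle)^{-n}\le\mathbb E\max\{1,e^{\langle\vartheta,\vartheta'\rangle}\}\le3. \tag{E.1}$$
Its total variation distance from the null is below $0.71$. Every test therefore has total error above $0.29$.

**Part (b), upper bound.** The matrix $XU$ is independent of $X\mathbf 1$. Multiply $y$ and $XU$ by an $(n-1)\times n$ matrix that depends only on $X\mathbf 1$ and whose rows are orthonormal and orthogonal to $X\mathbf 1$. This gives
$$\tilde y=WU^\top\beta+\sigma\tilde\epsilon,$$
where $W$ and $\tilde\epsilon$ have independent standard Gaussian entries.

Put $\varsigma^2=\sigma^2+\|D\beta\|^2$, $\gamma=U^\top\beta/\varsigma$ and $\rho=\|\tilde y\|/\varsigma$. Then $\gamma\in\Theta_k$, $\|\gamma\|^2=\eta$ and $\rho^2\sim\chi^2_{n-1}$. For $\delta\in(0,1)$, conditionally on $\tilde y$,
$$Y=\delta\,\frac{W^\top\tilde y}{\|\tilde y\|}+\sqrt{1-\delta^2}\,Z\ \sim\ N(\delta\rho\gamma,\ I-\delta^2\gamma\gamma^\top).$$
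Under the null this law is exactly $N(0,I)$. Under the alternative, its covariance differs from $I$ in one direction, by at most $\delta^2$. For a small universal $\delta$, the law is therefore within $1/20$ of $N(\delta\rho\gamma,I)$ in total variation.

Also $\rho^2\ge cn$ with probability at least $19/20$, for a universal $c>0$. The test in item 2, applied to $Y$, thus has total error at most $4/20$ whenever $c\delta^2n\eta\ge7200R$. Since $\eta^*\le1$ by definition, the upper bound follows.

**Part (c).** Choose $U$ to have $\xi$ as its first column. Let $\mathbb P_0$ be the law at $(0,1,I_p)$.

The point $\beta=\xi/(2\sqrt n)$, $\sigma=1$, $\Sigma=I_p$ has relative entropy $1/8$ from $\mathbb P_0$, and so total variation distance at most $1/4$. Under $\mathbb P_0$, the interval therefore contains both $0$ and $1/(2\sqrt n)$ with probability at least $0.65$. This gives the term $n^{-1/2}$, and it gives the whole bound if $B<100$.

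Assume $B\ge100$, and write $\vartheta=(\vartheta_1,\vartheta_-)$, where $\vartheta_1$ is the first coordinate. The likelihood ratio of a subvector is a conditional expectation of the full ratio, so both marginal priors have $M<2$. Expanding the exponential gives $1+(\mathbb E\vartheta_1^2)^2/2<2$. By Markov's inequality, $\|\vartheta_-\|^2\ge B/2$ with probability at least $0.97$.

Put $g=\alpha\vartheta_-/\sqrt2$, so that $\|g\|^2\le1/8$. Write $U^\top X_i=(w_1,w_-)$. Let $(y_i,w_1,w_-)$ be centered Gaussian with identity covariance, except that
$$\operatorname{Cov}(w_-,y_i)=\operatorname{Cov}(w_-,w_1)=g.$$
Let the coordinate of $X_i$ along $\mathbf 1/\sqrt p$ be an independent standard normal variable. The normal equations give
$$U^\top\beta=\frac{(-\|g\|^2,\ g)}{1-\|g\|^2},\qquad\sigma^2=1-\frac{\|g\|^2}{1-\|g\|^2}\in(0,1].$$
Every nonempty rooted set contains the root, so $U^\top\beta\in\Theta_k$. The eigenvalues of $\Sigma$ lie within $\|g\|$ of one. These parameters are therefore admissible.

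Now rotate $(y_i,w_1)$ to $(y_i\pm w_1)/\sqrt2$. The first variable has covariance $\alpha\vartheta_-$ with $w_-$, and the second is independent noise. The calculation in (E.1) applies, so the mixture is within $0.71$ of $\mathbb P_0$ in total variation.

Under the mixture, $\xi^\top\beta\le-\alpha^2B/4$ with probability at least $0.97$. The interval thus meets $(-\infty,-\alpha^2B/4]$ with probability at least $0.92$. Under $\mathbb P_0$, it meets this set and also contains $0$ with probability at least $0.92-0.71-0.05=0.16$. Its expected length is therefore at least $0.04\,\alpha^2B\asymp\min(1,R/n)$. ∎
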